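# SHARP NONLINEAR APPROXIMATION OF PIECEWISE STATIONARY PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A piecewise stationary process on $[0,1]$ is a stationary process restarted at the points of a Poisson process of intensity $\mu$. Cohen and d'Ales proved that its $N$ largest wavelet coefficients leave a mean square error $O(N^{-\alpha})$ when the autocorrelation of the pieces is $C^\alpha$. We determine how small the error can be in an arbitrary real orthonormal basis, when the pieces are centered Gaussian with a smooth spectral density of Matérn type decaying like $|\omega|^{-\alpha-1}$. The error is at least $(K-o(1))N^{-\alpha}$, with an explicit $K$ that compactly supported dyadic wavelets do not attain. A local cosine basis attains $K$ with a relative remainder $O(N^{-\kappa})$, where $\kappa(\alpha)$ is explicit, and no fixed basis has a remainder $o(N^{-\kappa})$. If the basis may depend on $N$ and $\alpha>1/3$, the least relative remainder is asymptotic to $K_1(\mu/N)^{2/3}$, with $K_1$ explicit. For general second-order pieces, the local cosine basis gives the rate of Cohen and d'Ales with an explicit constant.

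**Key words.** nonlinear approximation, stochastic process, local cosine bases, wavelet bases, sharp constants

**AMS subject classifications.** 41A25, 41A44, 42C05, 60G15

## 1. Introduction.

Let $s$ be a random function in $L^2[0,1]$ and $\{e_n\}$ a real orthonormal basis. The nonlinear approximation $\mathcal A_Ns$ retains the $N$ terms of $\sum_n\langle s,e_n\rangle e_n$ with the largest coefficients. Its mean square error is

$$\varepsilon(N)=E\|s-\mathcal A_Ns\|^2. \tag{1.1}$$

Cohen and d'Ales (1997) studied (1.1) for signals made of independent stationary pieces separated by Poisson discontinuities. Their main result, Theorem 3 of that paper, gives $\varepsilon(N)\le CN^{-\alpha}$ in a wavelet basis with enough vanishing moments, when the autocorrelation of the pieces is $C^\alpha$. Their experiments on images separated the methods mostly through the constant $C$, and they asked for precise estimates of such constants.

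Later work extended the rate to coding (Cohen, Daubechies, Guleryuz, and Orchard (2002)). Orders of approximation were also found for free knot splines (Creutzig, Müller-Gronbach, and Ritter (2007)) and for wavelet expansions of Lévy-type processes (Fageot, Unser, and Ward (2020), Aziznejad and Fageot (2022)). The choice of the basis has been studied mainly for Gaussian vectors. Mallat and Zeitouni (2011) conjectured that the Karhunen–Loève basis is then optimal. Litvak and Tikhomirov (2018) proved this up to a constant factor, and Gao, Ji, and Liu (2026) give another approximate form. Our use of a threshold and of concavity in the variances is close to that line of work. We know of no earlier determination of the best constant, or of the next term, in the presence of discontinuities.

We first prove, for general second-order pieces, that a local cosine basis gives the rate $N^{-\alpha}$ with an explicit constant (Theorem 1). The other results concern centered Gaussian pieces whose spectral density behaves like $a|\omega|^{-\gamma}$, $\gamma=\alpha+1$, in the sense of (3.1) below. With $\xi$ a standard normal variable, set

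$$m_\alpha=E|\xi|^{2/\gamma},\qquad K=\frac a\alpha\Big(\frac{m_\alpha}{\pi}\Big)^{\gamma},\qquad \kappa=\begin{cases}1-\alpha,&\alpha\le\frac13,\\[1mm] \frac12\big(\sqrt{(\alpha+2)^2+8}-\alpha-2\big),&\alpha\ge\frac13.\end{cases}\tag{1.2}$$

- One fixed basis satisfies $\varepsilon(N)\le KN^{-\alpha}(1+CN^{-\kappa})$ (Theorem 2).
- No fixed basis improves $K$ or $\kappa$, and the wavelet bases used by Cohen and d'Ales do not attain $K$ (Theorem 3).
- For $\alpha>1/3$, the infimum of $\varepsilon(N)$ over all bases is $KN^{-\alpha}\big(1+(K_1+o(1))(\mu/N)^{2/3}\big)$, where $\mu$ is the intensity of the discontinuities (Theorem 4).

For the autocorrelation $e^{-|t|}$, for example, $K=4/\pi^3$ and $\kappa=(\sqrt{17}-3)/2$.

Section 2 explains the exponents informally, and section 3 describes the model. Upper bounds in a fixed basis are proved in section 4 and lower bounds in section 5. Section 6 treats bases that depend on $N$.

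## 2. Nonlinear approximation and time-frequency localization.

This section is qualitative and is not used in the proofs.

Suppose that the basis functions of frequency $k$ have duration $Q/k$, and hence relative bandwidth $1/Q$. Mixing frequencies of different variances wastes a fraction $Q^{-2}$ of the $N$ retained terms. On the other hand, each discontinuity creates about $Q$ additional coefficients per octave, of squared size $1/(kQ)$.

If $N$ is known, a large $Q$ is needed only for $k\approx N$. The total loss $NQ^{-2}+Q$ is then least for $Q=N^{1/3}$.

A fixed basis must serve all $N$, so we take $Q=k^q$. The coefficients of a discontinuity exceed the threshold $N^{-\gamma}$ up to $k=N^{\gamma/(1+q)}$. The two losses are now $N^{1-2q}$ and $N^{\gamma q/(1+q)}$, and they agree when

$$(1-2q)(1+q)=\gamma q. \tag{2.1}$$

For $\alpha\ge1/3$ the positive solution is $q=\kappa/2$. Compromises of this kind are familiar for locally stationary processes (Mallat, Papanicolaou, and Zhang (1998)). The main task here is to show that no basis escapes them.

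## 3. Piecewise stationary processes.

Let $D$ be a Poisson process of intensity $\mu>0$ on $[0,1]$. Put $L=|D|$ and $\bar D=D\cup\{0,1\}$. On the intervals $I_0,\dots,I_L$ bounded by $\bar D$ we set $s=g_i$, where the $g_i$ are copies of a stationary second-order process, independent of each other and of $D$. Their autocorrelation is $r(t)=\int e^{\mathrm i\omega t}d\Pi(\omega)$.

Except in Theorem 1, we assume that the pieces are real, centered, and Gaussian, with $d\Pi=S(\omega)d\omega/2\pi$. The density $S$ is even, positive, and $C^\infty$, and for some $a,\alpha>0$ and all $l\ge0$,

$$\frac{d^l}{d\omega^l}\big(S(\omega)-a\omega^{-\gamma}\big)=O(\omega^{-\gamma-1-l}),\qquad\omega\to+\infty. \tag{3.1}$$

This covers all Matérn densities $a(b^2+\omega^2)^{-\gamma/2}$.

We write $C_L$ for a bound of the form $C(L+1)^C$; it has moments of all orders. The exponent $M$ can be taken arbitrarily large, and $O(\nu^{0+})$ means $O(\nu^\eta)$ for every $\eta>0$. The Schatten norms are $\|\cdot\|_{(p)}$. For $p\le1$, $\|\cdot\|_{(p)}^p$ is subadditive (McCarthy (1967)).

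Let $c_0=1$ and $c_j=\sqrt2\cos(\pi jt)$, and write $\hat e(j)=\langle e,c_j\rangle$. Define $\Lambda$ by $\Lambda c_j=\lambda_jc_j$, where $\lambda_j=S(\pi j)$. Let $\mathcal R_D$ be the covariance operator of $s$ given $D$.

**LEMMA 1.** *One can realize $s=y+z$, with $(y,z)$ centered Gaussian given $D$, so that $y$ is independent of $D$, has covariance $\Lambda$, and*

$$E(|z^{(l)}(t)|^2\mid D)\le C_l\operatorname{dist}(t,\bar D)^{-2l},\qquad l\ge0. \tag{3.2}$$

*The maps $Y:f\mapsto\langle y,f\rangle$ and $Z:f\mapsto\langle z,f\rangle$, with values in the conditional Gaussian space, are uniformly bounded. For every $0<p\le1$,*

$$\|Z\|_{(p)}+\|\mathcal R_D-\Lambda\|_{(p)}\le C_L.$$

*Proof.* Let $\zeta$ have Fourier transform $\sqrt S$. By (3.1) and Plancherel's theorem, $t^{l+l'}\zeta^{(l)}\in L^2$ for all $l,l'\ge0$. With independent Brownian motions $B,B_0,B_1,\dots$, put

$$g_i(t)=\int_{I_i}\zeta(t-u)\,dB(u)+\int_{\mathbb R\setminus I_i}\zeta(t-u)\,dB_i(u),$$

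$$y(t)=\int_0^1\sum_{n\in\mathbb Z}\big[\zeta(t-u+2n)+\zeta(t+u+2n)\big]dB(u).$$

Given $D$, the $g_i$ are independent with spectral density $S$. The kernel defining $y$ is that of $\Lambda^{1/2}$. For $t\in I_i$, the integral of $\zeta(t-u)$ over $I_i$ cancels in $g_i-y$. Every remaining argument of $\zeta$ has modulus at least $\operatorname{dist}(t,\bar D)$, which gives (3.2).

Divide each $I_i$ dyadically toward its endpoints into intervals $J$ with $|J|\le\operatorname{dist}(J,\bar D)$. Replace $z$ by its Taylor polynomials of degree $M-1$ on $n$ equal parts of $J$. This approximates $Z\mathbf 1_J$ by an operator of rank at most $Mn$, with error $C|J|^{1/2}n^{-M}$. Hence $\|Z\|_{(p)}^p\le C\sum_J|J|^{p/2}\le C(L+1)$. Finally, $\mathcal R_D-\Lambda=Z^*(Y+Z)+Y^*Z$. □

To $N$ we attach a frequency, a threshold, and two normalized operators:

$$\nu=N/m_\alpha,\qquad\theta=a(\pi\nu)^{-\gamma},\qquad A=\Lambda/\theta,\qquad A_D=\mathcal R_D/\theta.$$

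Given a basis, $s_n,y_n,z_n$ denote the coefficients of $s,y,z$, and

$$v_n=\langle Ae_n,e_n\rangle,\qquad v_n^D=\langle A_De_n,e_n\rangle,\qquad b_n^2=E(z_n^2\mid D).$$

Let $F(v)=E\min(v\xi^2,1)$ and $G(v)=P(v\xi^2>1)$. If $\varphi$ is the normal density, then

$$F''(v)=-v^{-5/2}\varphi(v^{-1/2}),\qquad 0<F'(v)\le C\min(1,v^{-3/2}).$$

**LEMMA 2.** *If $f=F$ or $f\in C_c^\infty(0,\infty)$, then $E\|f(A_D)-f(A)\|_{(1)}=O(\nu^{0+})$. This remains true if $A_D$ is replaced by a nonnegative operator that differs from it by rank one.*

*Proof.* We can write $f(v)=\Psi((1+v)^{-1/2})$ with $\Psi\in C^\infty[0,1]$. For $f=F$, this follows from the smoothness of $F$ at $0$ and from

$$F(x^{-2})=1-x\int_{-1}^1(1-u^2)\varphi(xu)\,du.$$

Extend $\Psi$ to a test function. Fourier inversion and Duhamel's formula show that $\Psi$ is Lipschitz on self-adjoint operators for the trace norm.

Let $\tau_j$ be the singular values of $A_D-A$. Those of $(1+t+A_D)^{-1}-(1+t+A)^{-1}$ are at most $(1+t)^{-1}\min(1,\tau_j)$. Since $(1+v)^{-1/2}=\pi^{-1}\int_0^\infty t^{-1/2}(1+t+v)^{-1}dt$, we obtain

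$$\|f(A_D)-f(A)\|_{(1)}\le C\sum_j\min(1,\tau_j)\le C_L\theta^{-p}$$

for every $0<p\le1$. A rank one change adds at most $1$ to the sum. □

For $j\ge1$ we have $\lambda_j/\theta=(j/\nu)^{-\gamma}(1+O(1/j))$. Moreover, $vF'(v)$ and $vG'(v)$ are $O(\min(v,v^{-1/2}))$. Comparison with integrals therefore gives, for $\theta/2\le u\le2\theta$,

$$\operatorname{Tr}F(A)=\frac\gamma\alpha N+O(1),\qquad\sum_jG(\lambda_j/u)=N(u/\theta)^{-1/\gamma}+O(1). \tag{3.3}$$

The quantity that we shall estimate is

$$X=X_N=E\sum_nF(v_n^D)-\operatorname{Tr}F(A). \tag{3.4}$$

Let $\mathcal N(u)=\#\{n:s_n^2>u\}$. Then

$$\|s-\mathcal A_Ns\|^2=\int_0^\infty(\mathcal N-N)_+du,\qquad\sum_n\min(s_n^2,\theta)=\int_0^\theta\mathcal N\,du.$$

Using (3.3) and $\theta N/\alpha=KN^{-\alpha}$, we get

$$\varepsilon(N)=KN^{-\alpha}\Big(1+\frac{\alpha X+O(1)}N\Big)+E\mathcal G,\qquad\mathcal G=\int_0^\theta(N-\mathcal N)_+du+\int_\theta^\infty(\mathcal N-N)_+du\ge0. \tag{3.5}$$

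## 4. Local cosine approximation.

We recall the discrete local cosine bases (Malvar (1990), Coifman and Meyer (1991); see Mallat (2009, section 8.4)). Let $\rho$ be smooth, with $\rho=0$ on $(-\infty,-1]$, $\rho\ge0$, and $\rho(x)^2+\rho(-x)^2=1$. Take integers $0=k_0<k_1<\cdots$ and widths $W_i=k_{i+1}-k_i$. Take overlaps $h_i\ge0$ with $h_0=0$ and $h_i+h_{i+1}\le W_i$. Put

$$w_i(x)=\rho\Big(\frac{x-k_i}{h_i}\Big)\rho\Big(\frac{k_{i+1}-x}{h_{i+1}}\Big),$$

where a zero overlap means a sharp cut. The vectors

$$u_{i,m}(j)=\sqrt{2/W_i}\;w_i(j+\tfrac12)\cos\frac{\pi(m+\frac12)(j+\frac12-k_i)}{W_i},\qquad0\le m<W_i, \tag{4.1}$$

form an orthonormal basis of $\ell^2(\{0,1,\dots\})$. The same holds on a finite interval of integers if the last overlap is zero.

Consequently the functions $\psi_{i,m}=\sum_ju_{i,m}(j)c_j$ form an orthonormal basis of $L^2[0,1]$. For $0<q<1/2$, we call $\mathcal B_q$ the basis given by

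$$k_i=\lfloor i^{1/q}\rfloor,\qquad h_i=\tfrac12\min(W_{i-1},W_i).$$

Here $W_i\asymp h_i\asymp k_i^{1-q}$. Local cosines in frequency go back to Laeng (1990), and Borup and Nielsen (2006) use such polynomial partitions.

Consider a band $i\ge2$ of $\mathcal B_q$, possibly with smaller overlaps. Write $k=k_i$, $W=W_i$, $h=\min(h_i,h_{i+1})\ge1$, and $t_m=(m+\frac12)/W$. If $|f^{(l)}|\le C_lh^{-l}$ on the band, repeated summation by parts gives

$$\Big|\sum_jf(j)u_{i,m}(j)e^{\pm\mathrm i\pi jt}\Big|\le CW^{1/2}(1+h|t-t_m|)^{-M},\qquad0\le t\le1. \tag{4.2}$$

Indeed, both $t-t_m$ and $t+t_m$ are at distance at least $|t-t_m|$ from $2\mathbb Z$. Set

$$\beta_{i,m}=k^{-1}W^{1/2}\sum_{d\in\bar D}(1+h|d-t_m|)^{-M}.$$

In $\mathcal B_q$ we have $k^{-1}W^{1/2}\asymp i^{-1/p}$ with $p=2q/(1+q)<1$. Taking $M>1/p$ and counting band by band, we find

$$\#\{(i,m):\beta_{i,m}>u\}\le C_Lu^{-p}. \tag{4.3}$$

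**THEOREM 1.** *Let the pieces be arbitrary stationary second-order processes such that $T=\limsup_{R\to\infty}R^\alpha\,\Pi(|\omega|>R)$ is finite. If $q<\min(1/2,1/\alpha)$, then in $\mathcal B_q$,*

$$\limsup_{N\to\infty}N^\alpha\varepsilon(N)\le T\pi^{-\alpha}.$$

*Proof.* Fix a small $\epsilon>0$ and let $R=\pi(1-3\epsilon)N$. Splitting the spectrum of each piece at $|\omega|=R$ gives $s=s^-+s^+$, with $E\|s^+\|^2=\Pi(|\omega|>R)$. Retain all bands with $k_i\le(1-2\epsilon)N$. For large $N$, they contain at most $(1-\epsilon)N$ functions.

In the other bands, $\pi j-R\ge c_\epsilon j$. For $|\omega|\le R$, the integral of $e^{\mathrm i\omega t}\psi_{i,m}(t)$ over one piece consists of four boundary terms. We bound them by (4.2) with $f(j)=k/(\omega\pm\pi j)$. Integration against $\Pi$ then gives

$$E(|\langle s^-,\psi_{i,m}\rangle|^2\mid D)\le C_\epsilon\beta_{i,m}^2.$$

Retain also the $\lfloor\epsilon N\rfloor$ remaining indices with the largest $\beta_{i,m}$. By (4.3), the discarded coefficients of $s^-$ have mean energy $O(N^{1-2/p})=O(N^{-1/q})=o(N^{-\alpha})$. Thus

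$$\varepsilon(N)^{1/2}\le\Pi(|\omega|>R)^{1/2}+o(N^{-\alpha/2}),$$

and we let $\epsilon\to0$. □

*Remark.* The hypothesis $r\in C^\alpha$ of Cohen and d'Ales implies $T<\infty$. For $2l\ge\alpha$, a centered difference of order $2l$ gives $\int(1-\cos t\omega)^ld\Pi=O(t^\alpha)$, and one averages over $0\le t\le1/R$.

We return to Gaussian pieces. The function $e_n=\psi_{i,m}$ satisfies

$$b_n\le C\beta_{i,m}. \tag{4.4}$$

To see this, multiply $z$ on each piece by a smooth cutoff that vanishes within $1/k$ of its ends and equals $1$ beyond $2/k$. Integrate this part by parts $M+2$ times, using (3.2) and (4.2) with $f(j)=(k/j)^{M+2}$. Estimate the remaining part directly. The result is

$$b_n\le CW^{1/2}\int_0^1\big(1+k\operatorname{dist}(t,\bar D)\big)^{-M-2}(1+h|t-t_m|)^{-M}dt,$$

and (4.4) follows because $h\le Ck$. The finitely many functions of the first two bands satisfy $b_n\le C$.

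Call a basis *banded* if each $\hat e_n$ is supported where $j+1\asymp\bar k_n$, for some $\bar k_n\ge1$ and with uniform constants. At most $Ck$ indices then have $\bar k_n\le k$. Put

$$\sigma_n^2=\min_x\sum_j(j-x)^2\hat e_n(j)^2,\qquad V=\sum_ne^{-c(\bar k_n/\nu)^\gamma}\sigma_n^2/\bar k_n^2,$$

with $c>0$ small. For $f=F$ or $G$ we have $v^2|f''(v)|\le Ce^{-1/(4v)}$. Taylor's formula at $v_n$ therefore gives

$$\sum_n\big|f(v_n)-\langle f(A)e_n,e_n\rangle\big|\le CV. \tag{4.5}$$

The same holds with $\theta$ replaced by any $u\in[\theta/2,2\theta]$.

**LEMMA 3.** *Suppose that the basis is banded and that, for some $1/2\le\beta<1$ and $0<\eta<1$,*

$$V\le C\nu^\beta,\qquad\sum_n\min(1,b_n^{1-\eta}\theta^{-1/2})\le C_L\nu^\beta.$$

*Then $E\mathcal G=\theta\nu^{2\beta-1}O(\nu^{0+})$.*

*Proof.* Let $\theta/2\le u\le2\theta$, and define

$$\mathcal N^\pm=\#\{n:|y_n|>\sqrt u\mp b_n^{1-\eta}\},\qquad\mathcal N'=\#\{n:|z_n|>b_n^{1-\eta}\}.$$

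Then $\mathcal N^--\mathcal N'\le\mathcal N(u)\le\mathcal N^++\mathcal N'$. By Minkowski's inequality and the Gaussian tail bound, the $L^2$ norm of $\mathcal N'$ given $D$ is at most $C\sum b_n^2\le C$.

The density of $|y_n|$ is at most $C\theta^{-1/2}$ on $[\sqrt u/2,\infty)$. Hence (3.3), (4.5), and the hypotheses give

$$|E(\mathcal N^\pm\mid D)-N(u/\theta)^{-1/\gamma}|\le C_L\nu^\beta.$$

The correlations $\rho_{nn'}$ of the $y_n$ satisfy $\sum_{n'}\rho_{nn'}^2\le C$. Indeed, they vanish unless $\bar k_n\asymp\bar k_{n'}$, and $\|\Lambda e_n\|\asymp\langle\Lambda e_n,e_n\rangle\asymp\bar k_n^{-\gamma}$. By the Hermite expansion, even functions of $y_n$ and $y_{n'}$ have correlation at most $\rho_{nn'}^2$. Thus $\operatorname{Var}(\mathcal N^\pm\mid D)\le CE(\mathcal N^\pm\mid D)$. Altogether,

$$E\Delta(u)^2\le C\nu^{2\beta},\qquad\Delta(u)=\mathcal N(u)-N(u/\theta)^{-1/\gamma}.$$

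On $[\theta/2,2\theta]$, the integrand of $\mathcal G$ is at most $(|\Delta(u)|-cN|u/\theta-1|)_+$. Its mean is at most $C\min(\nu^\beta,\nu^{2\beta-1}|u/\theta-1|^{-1})$. This range contributes $O(\theta\nu^{2\beta-1}\log\nu)$.

The other values of $u$ contribute only if $\mathcal N(\theta/2)<N$ or $\mathcal N(2\theta)>N$, an event of probability $O(\nu^{2\beta-2})$. We always have $\mathcal G\le N\theta+\|s-\mathcal A_Ns\|^2$. By Hölder's inequality, it suffices to show that every $L^l$ norm of $\|s-\mathcal A_Ns\|^2$ is $O(N\theta)$.

For this, retain the indices with $\bar k_n\le cN$ and those with $b_n^2>\theta$. When $C_L\nu^\beta\le N/2$, there are at most $N$ of them. The other coefficients are conditionally Gaussian, with total variance at most $CN^{-\alpha}+C_L\theta\nu^\beta\le CN\theta$. The opposite event has probability $O(N^{-M})$, and there we use the bound $\|s\|^2$. □

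**THEOREM 2.** *Assume Gaussian pieces satisfying (3.1), and let $q=\kappa/2$. In the basis $\mathcal B_q$,*

$$\varepsilon(N)\le KN^{-\alpha}(1+CN^{-\kappa}).$$

*Proof.* We write

$$X=\sum_n\big[F(v_n)-\langle F(A)e_n,e_n\rangle\big]+\sum_nE\big[F(v_n^D)-F(v_n)\big]. \tag{4.6}$$

Since $\sigma_n\le C\bar k_n^{1-q}$, we have $V\le C\nu^{1-\kappa}$. By (4.5), this bounds the first sum.

Suppose that $\alpha\ge1/3$. The function $\min(x^2/\theta,1)$ has Lipschitz constant $2\theta^{-1/2}$, so

$$|F(v_n^D)-F(v_n)|\le\min(1,2b_n\theta^{-1/2}). \tag{4.7}$$

By (4.3) and (4.4), the second sum is $O(\theta^{-p/2})=O(\nu^{\gamma q/(1+q)})$. By (2.1), this is $O(\nu^{1-\kappa})$.

Suppose that $\alpha<1/3$, and let $P$ project onto the $e_n$ with $k\le\bar k_n<2k$. By (4.4), $\|ZP\|_{(2)}^2\le C_Lk^{-1}$. Interpolation with Lemma 1 gives $\|ZP\|_{(1)}\le C_Lk^{-(1-\alpha)/2}$. Also $\|YP\|\le Ck^{-\gamma/2}$. On this octave, therefore,

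$$\theta\sum|v_n^D-v_n|\le\|ZP\|_{(2)}^2+2\|YP\|\,\|ZP\|_{(1)}\le C_Lk^{-1}.$$

By concavity, $F(v_n^D)-F(v_n)\le F'(v_n)|v_n^D-v_n|$. The second sum in (4.6) is thus at most

$$C\theta^{-1}\sum_{k\text{ dyadic}}k^{-1}\min\big(1,(k/\nu)^{3\gamma/2}\big)\le C\nu^\alpha=C\nu^{1-\kappa}.$$

Finally, (4.3) and (4.4) give $\sum_n\min(1,b_n^{1-\eta}\theta^{-1/2})\le C_L\nu^{\gamma q/((1+q)(1-\eta))}$ for small $\eta$. When $\alpha<1/3$, we have $\gamma q/(1+q)<4/9$. In both cases, Lemma 3 applies with $\beta=\max(1/2,1-\kappa+\eta')$ and $\eta'>0$ arbitrarily small. Then $2\beta-1<1-\kappa$, and (3.5) concludes the proof. □

*Remark.* Since $\kappa/2<1/\alpha$, Theorem 1 applies to the same basis. Under (3.1), the constant $K$ is $m_\alpha^\gamma<1$ times the constant of Theorem 1.

## 5. Approximation in an arbitrary basis.

The basis is now arbitrary, and all estimates are uniform with respect to it. By Jensen's inequality,

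$$\Gamma_n^D=F(v_n^D)-\langle F(A_D)e_n,e_n\rangle\ge0.$$

Lemma 2 gives

$$X=\sum_nE\Gamma_n^D+O(\nu^{0+}). \tag{5.1}$$

We define the normalized frequency $x_n>0$ of $e_n$ by $F(x_n^{-\gamma})=\langle F(A)e_n,e_n\rangle$. We also set

$$U(x)=\frac{\gamma^2}2x^{\gamma/2-2}\varphi(x^{\gamma/2}),\qquad H(x)=1-F(x^{-\gamma}). \tag{5.2}$$

The next lemma shows that $U$ measures the cost of spreading in frequency, and $H$ the cost of meeting a discontinuity.

**LEMMA 4.** *Let $J\subset(0,\infty)$ be a compact interval and let $\epsilon>0$ be small. There is $\delta>0$ such that, for large $N$, one can find $\Gamma_n\ge0$ with $\sum\Gamma_n\le X+O(\nu^{0+})$ and the following property. If $x_n\in J$ and $\Gamma_n\le\delta$, there are an integer $j_n$ with $|j_n/\nu-x_n|\le C\epsilon$ and a number $\sigma\ge0$ such that*

$$\sum_j\min(|j-j_n|,\delta\nu)^2\hat e_n(j)^2\le(\sigma+1)^2, \tag{5.3}$$

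$$\Gamma_n\ge(1-C\epsilon)\big[U(x_n)\sigma^2\nu^{-2}+H(x_n)P(v_n^D\ge\epsilon^{-2})\big]. \tag{5.4}$$

*Here $C$ does not depend on $\epsilon$. Moreover,*

$$\#\{n:x_n\in J\}\ge(|J|-\epsilon)\nu-C_\epsilon X-O(\nu^{0+}). \tag{5.5}$$

*Proof.* Let $B_v(\lambda)=F(v)+F'(v)(\lambda-v)-F(\lambda)=\int_\lambda^v(u-\lambda)|F''(u)|du$. This quantity increases as either variable moves away from the other. For $v=v_n^D$ we have $\Gamma_n^D=\langle B_v(A_D)e_n,e_n\rangle$.

Choose a finite family of smooth cutoffs $0\le\chi\le1$ with the following property. For each $x\in J$, one of them equals $1$ within $2\epsilon$ of $x^{-\gamma}$ and vanishes beyond $5\epsilon$. Put

$$\Delta_n=|\langle(F(A_D)-F(A))e_n,e_n\rangle|+\sum_f\|(f(A_D)-f(A))e_n\|^2,$$

where $f$ runs over the functions $\chi(\lambda)$ and $\lambda\chi(\lambda)$. Lemma 2 gives $E\sum\Delta_n=O(\nu^{0+})$. We take $\Gamma_n=E(\Gamma_n^D+C_\epsilon\Delta_n)$ with $C_\epsilon$ large.

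Write $\bar v=x_n^{-\gamma}$. For all $n$ and $D$, the definitions and $\Gamma_n^D\ge0$ imply

$$\Gamma_n^D+\Delta_n\ge|F(v_n^D)-F(\bar v)|. \tag{5.6}$$

Now let $x_n\in J$ and $\Gamma_n\le\delta$, and let $\chi$ be the corresponding cutoff. By (5.6), the event $|v_n^D-\bar v|\le\epsilon$ has probability at least $1-\epsilon$ if $\delta$ is small. On this event, with $v=v_n^D$,

$$B_v(\lambda)\ge(1-C\epsilon)\tfrac12|F''(\bar v)|(\lambda-v)^2\chi(\lambda)^2,\qquad B_v(\lambda)\ge c_\epsilon(1-\chi(\lambda))^2.$$

Let $\mathcal Q$ be the minimum of $\|(A-v)\chi(A)e_n\|^2$ over $|v-\bar v|\le\epsilon$, attained at $v_*$. Replacing $A_D$ by $A$ in the squared norms costs a factor $1-\epsilon$ and a term $C_\epsilon\Delta_n$. On the disjoint event $v_n^D\ge\epsilon^{-2}$ we use (5.6). Taking expectations, we obtain

$$\Gamma_n\ge(1-C\epsilon)\big[\tfrac12|F''(\bar v)|\mathcal Q+H(x_n)P(v_n^D\ge\epsilon^{-2})\big],\qquad\|(1-\chi(A))e_n\|^2\le C_\epsilon\Gamma_n.$$

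Let the real number $j_*>0$ solve $S(\pi j_*)=\theta v_*$. Where $\chi(\lambda_j/\theta)\ne0$, assumption (3.1) gives

$$|\lambda_j/\theta-v_*|\ge(1-C\epsilon)\frac{\gamma\bar v}{x_n\nu}|j-j_*|.$$

Hence $\sigma^2=\sum_j\min(|j-j_*|,\delta\nu)^2\hat e_n(j)^2$ satisfies

$$\sigma\le(1+C\epsilon)\frac{x_n\nu}{\gamma\bar v}\mathcal Q^{1/2}+C_\epsilon\delta\nu\,\Gamma_n^{1/2}.$$

We have $U(x_n)=\gamma^2\bar v^2|F''(\bar v)|/(2x_n^2)$, so (5.4) follows for small $\delta$. Rounding $j_*$ gives (5.3).

For (5.5), let $I=\{x^{-\gamma}:x\in J\}$. Take a smooth $0\le f\le1$ and a compact interval $I'$ with $\operatorname{supp}f\subset\operatorname{int}I'$ and $I'\subset\operatorname{int}I$. We can arrange that $\operatorname{Tr}f(A)\ge(|J|-\epsilon)\nu$ for large $N$. If $x_n\notin J$, then

$$\langle f(A_D)e_n,e_n\rangle\le C_\epsilon(\Gamma_n^D+\Delta_n).$$

This follows from (5.6) when $v_n^D\in I'$, and from $B_{v_n^D}\ge c_\epsilon f$ otherwise. If $x_n\in J$, the left side is at most $1$. We sum over $n$ and use Lemma 2. □

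We next measure the response of $e_n$ to a step. Let

$$E_n(u)=\langle\mathbf 1_{[0,u]}-u,e_n\rangle,$$

so that $E_n(0)=E_n(1)=0$ and $E_n'=e_n-\hat e_n(0)$.

**LEMMA 5.** *There is $c>0$ such that $\theta v_n^D\ge cE_n(d)^2/(L+1)$ for all $d\in D$. Moreover,*

$$\sum_{x_n\ge x_0}\int_0^1\min(E_n^2/\theta,1)\,du\le C_{x_0}X+O(\nu^{0+}). \tag{5.7}$$

*Proof.* Let $\chi$ be a test function equal to $1$ on $[0,1]$. Since $S\ge c(1+|\omega|)^{-\gamma}$, the Schwarz inequality in the Fourier domain gives, for $f$ supported in $[0,1]$,

$$\Big(\int f\Big)^2=\Big(\int f\chi\Big)^2\le C\iint r(t-u)f(t)f(u)\,dt\,du.$$

Hence $\langle\mathcal R_Df,f\rangle\ge c\sum_i(\int_{I_i}f)^2$. The function $\mathbf 1_{[0,d]}-d$ is constant on each piece and bounded by $1$, so

$$\langle\mathcal R_Df,f\rangle\ge\frac c{L+1}\langle\mathbf 1_{[0,d]}-d,f\rangle^2.$$

This proves the first assertion.

On the event $D=\{u\}$, we may therefore subtract a rank one operator from $A_D$ and obtain $A'\ge0$ with

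$$v_n':=\langle A'e_n,e_n\rangle=v_n^D-cE_n(u)^2/(2\theta).$$

Then

$$F(v_n^D)-\langle F(A')e_n,e_n\rangle=[F(v_n^D)-F(v_n')]+[F(v_n')-\langle F(A')e_n,e_n\rangle],$$

and both brackets are nonnegative. Let $x_n\ge x_0$. If $v_n'\le2x_0^{-\gamma}$, the first bracket is at least $c\min(E_n(u)^2/\theta,1)$. Otherwise the second is at least $c-|\langle(F(A')-F(A))e_n,e_n\rangle|$.

We sum over $n$ and apply Lemma 2. The event $L=1$ has probability $\mu e^{-\mu}$, and on it $u$ is uniform. For the other configurations we use $\Gamma_n^D\ge0$ and Lemma 2. □

**THEOREM 3.** *Assume Gaussian pieces satisfying (3.1). There is $c>0$ such that every real orthonormal basis satisfies*

$$\liminf_{N\to\infty}N^\alpha\varepsilon(N)\ge K,\qquad\limsup_{N\to\infty}N^\kappa\Big(\frac{\varepsilon(N)}{KN^{-\alpha}}-1\Big)\ge c. \tag{5.8}$$

*If the basis has $O(2^j)$ functions at each level $j\ge0$, supported in sets of measure $O(2^{-j})$, then the first inequality is strict.*

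*Proof.* The first inequality follows from (3.5) and (5.1).

For the second, we may assume that $X_N\le CN^{1-\kappa}$ for all large $N$. Let $q=\kappa/2$. Given $N$, set $N_1=N$ if $\alpha\le1/3$, and $N_1=\lceil N^{\gamma/(1+q)}\rceil\ge N$ otherwise.

Apply Lemma 4 at $N_1$, with $J=[1,2]$ and a fixed small $\epsilon$. It gives at least $cN_1$ indices with $x_n\in J$ and $\Gamma_n\le CN_1^{-\kappa}$. For these, $\sigma+1\le W:=CN_1^{1-q}$. Let $\phi$ be the projection of $e_n$ onto the cosines with $|j-j_n|\le2W$. By (5.3),

$$\langle E_n',\phi\rangle=\|\phi\|^2\ge\tfrac34,\qquad\|\phi\|_\infty\le CW^{1/2},\qquad\|\phi'\|\le CN_1.$$

Let $\theta$ be the threshold attached to $N$, and let $T$ be the truncation of $E_n$ at $\pm\sqrt\theta$. The set $\mathcal O=\{E_n^2>\theta\}$ has measure at most $\|T\|^2/\theta$. Integration by parts gives

$$\tfrac34\le\int_{\mathcal O}E_n'\phi-\int_0^1T\phi'\le C\|T\|\big(\sqrt{W/\theta}+N_1\big).$$

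Thus $\int\min(E_n^2/\theta,1)\ge c\min(W^{-1},\theta^{-1}N_1^{-2})$.

Raising the threshold increases $x_n$, so these indices also have $x_n\ge1$ at $N$. By (5.7) and the definition of $\kappa$,

$$X_N+O(N^{0+})\ge c\min(N_1^q,N^\gamma/N_1)\ge cN^{1-\kappa}.$$

With (3.5), this proves (5.8).

Finally, suppose that the lower limit equals $K$. Then $X=o(\nu)$ along a subsequence. Lemma 4 gives $c\nu$ functions with $\sigma+1\le W$, for some $W=o(\nu)$. With $\phi$ as above, each satisfies

$$\tfrac34\le\langle e_n,\phi\rangle\le C(W|\operatorname{supp}e_n|)^{1/2}.$$

A basis as in the last assertion has only $O(W)$ such functions, a contradiction. □

*Remarks.*

- The last assertion applies to the wavelet bases on the interval used by Cohen and d'Ales, whatever their number of vanishing moments.
- Theorem 2 and the first inequality in (5.8) also hold for $\mu=0$. Thus $K$ is the best constant for the process without discontinuities as well.
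- For $\alpha\le1/3$ the proof uses a single value of $N$. The least relative remainder is then of order $N^{\alpha-1}$, even among bases that depend on $N$.

## 6. The best basis for a given number of terms.

With $U$ and $H$ as in (5.2), let

$$C_*=3\cdot2^{-2/3}\int_0^\infty\big(U(x)H(x)^2\big)^{1/3}dx,\qquad K_1=\alpha\,m_\alpha^{-1/3}C_*.$$

**THEOREM 4.** *Assume Gaussian pieces satisfying (3.1), with $\alpha>1/3$ and $\mu>0$ fixed. As $N\to\infty$, the infimum over all real orthonormal bases satisfies*

$$\inf\varepsilon(N)=KN^{-\alpha}\big(1+K_1(\mu/N)^{2/3}+o(N^{-2/3})\big).$$

*Proof of the lower bound.* By (3.5), it suffices to prove $X\ge(C_*\mu^{2/3}-o(1))\nu^{1/3}$. We may assume that $X\le C\nu^{1/3}$. Fix $J$ and $\epsilon$ as in Lemma 4, and fix $0<\eta<\min(1/10,(\alpha-1/3)/3)$.

By Lemmas 4 and 5, all but $O(\nu^{1-\eta})$ indices with $x_n\in J$ satisfy

$$\Gamma_n\le\nu^{\eta-2/3},\qquad\int_0^1\min(E_n^2/\theta,1)\le\nu^{\eta-2/3}. \tag{6.1}$$

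For these, $\sigma\le C\nu^{2/3+\eta/2}$. Divide the integers into blocks of length $\lceil\nu^{3/4}\rceil$. Let $\phi$ be the projection of $e_n$ onto the block containing $j_n$ and its two neighbors. Summing over these three blocks, write

$$\phi=\sqrt2\operatorname{Re}(e^{\mathrm i\pi j_nt}\Phi),\qquad\Phi(t)=\sum_j\hat e_n(j)e^{\mathrm i\pi(j-j_n)t}.$$

The moduli of $\Phi$ and $\Phi'$ are even. Parseval's identity on $[-1,1]$ and (5.3) therefore give, in $L^2[0,1]$,

$$\|e_n-\phi\|=o(1),\qquad\|\Phi\|=1-o(1),\qquad\|\Phi'\|\le\pi(\sigma+1).$$

By Bessel's inequality, the sum of $|\Phi(0)|^2+|\Phi(1)|^2$ over the indices that share a block is $O(\nu^{3/4})$. There are $O(\nu^{1/4})$ relevant blocks. After discarding $O(\nu^{1-\eta})$ more indices, we have $|\Phi(0)|^2+|\Phi(1)|^2\le\nu^\eta$.

For each remaining index, let $\mathcal O=\{E_n^2>\nu^{2\eta}\theta\}$. By (6.1), $|\mathcal O|\le\nu^{\eta-2/3}$. We claim that, for large $\nu$,

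$$\sigma|\mathcal O|\ge1-3\epsilon. \tag{6.2}$$

Let $T$ be the truncation of $E_n$ at $\pm\nu^\eta\sqrt\theta$. By (6.1),

$$\Big|\int_{\mathcal O^c}E_n'\phi\Big|=\Big|\int_0^1T\phi'\Big|\le C\nu\|T\|\le C\nu^{(3\eta+1/3-\alpha)/2}=o(1).$$

Since $\|E_n'-\phi\|=o(1)$, we deduce that $\int_{\mathcal O^c}\phi^2=o(1)$.

Divide $[0,1]$ into $j_n$ equal cells. Let $\Omega$ be the union of the cells in which $\mathcal O$ has relative measure greater than $1-\epsilon$, so that $|\Omega|\le|\mathcal O|/(1-\epsilon)$. Replacing $\Phi$ by its cell averages changes it by at most $\|\Phi'\|/j_n=o(1)$ in norm. Each cell is a half period of $e^{\mathrm i\pi j_nt}$. A subset of relative measure at least $\epsilon$ therefore carries a fraction at least $c_\epsilon$ of the energy of any real sinusoid of that frequency. It follows that

$$\int_{\Omega^c}|\Phi|^2\le C_\epsilon\int_{\mathcal O^c}\phi^2+o(1)=o(1).$$

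Put $f=(|\Phi|-\epsilon|\Omega|^{-1/2})_+$. Then $\|f\|\ge1-\epsilon-o(1)$, and Chebyshev's inequality on $\Omega^c$ gives $|\{f>0\}|\le(1+o(1))|\Omega|$. Also $f(0)=f(1)=0$, because $|\Omega|^{-1}\ge c\nu^{2/3-\eta}$. Wirtinger's inequality on the components of $\{f>0\}$ yields

$$\pi\|f\|\le|\{f>0\}|\,\|f'\|\le(1+o(1))|\Omega|\,\pi(\sigma+1).$$

Since $|\mathcal O|\to0$, this proves (6.2).

If $D$ meets $\mathcal O$ and $L+1\le\nu^\eta$, Lemma 5 gives $v_n^D\ge c\nu^\eta\ge\epsilon^{-2}$. This event has probability at least $1-e^{-\mu|\mathcal O|}-O(\nu^{-M})$. By (5.4) and (6.2),

$$\Gamma_n\ge(1-C\epsilon)\Big[\frac{U(x_n)\sigma^2}{\nu^2}+\frac{\mu H(x_n)}\sigma\Big]\ge(1-C\epsilon)\,3\cdot2^{-2/3}\big(\mu^2UH^2\big)^{1/3}(x_n)\,\nu^{-2/3}.$$

We sum over $n$, applying (5.5) to small disjoint subintervals of $J$. We then let $\epsilon\to0$ and let $J$ increase to $(0,\infty)$. □

*Proof of the upper bound.* Equality in Wirtinger's inequality suggests the sine window of Princen and Bradley (1986) and Malvar (1990). Let $w(x)=\rho(2x)\rho(2-2x)$, which is supported in $[-\frac12,\frac32]$ and has norm $1$. For $\rho(x)=\sin(\frac\pi4(1+x))$ on $[-1,1]$, we have $\|w'\|^2=\pi^2/4$. Smoothing the argument $x$ by an odd function, we choose an admissible $\rho$ with $\|w'\|^2\le(1+\epsilon)\pi^2/4$.

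Let $\eta=1/(100\gamma)$, and set

$$\ell_0=\Big(\frac{2U}{\mu H}\Big)^{1/3},\qquad\ell(k)=\nu^{-2/3}\ell_0(k/\nu)+k^{-2/3-\eta}.$$

Since $x^2U(x)/H(x)$ is bounded, $k^{-2/3-\eta}\le\ell(k)\le Ck^{-2/3}$.

*The basis.* Start from $\mathcal B_\eta$, and replace $h_i$ by $\min(h_i,k_i^{0.7})$ when $k_i\le\nu^{1+\eta}$. Call a band a *middle band* if $k=k_i$ lies in $[\nu^{1/4},\nu^{1+\eta}]$. In such a band, $W\asymp k^{1-\eta}$, and we put $Q=\lfloor\ell(k)W/2\rfloor$.

Among the indices $m$ with $2k^{-0.69}\le t_m\le1-2k^{-0.69}$, form as many consecutive blocks of length $Q$ as possible. On their union, apply a second transform (4.1) in the variable $m$, with overlaps $Q/2$ inside and $0$ at the two ends. Leave all other functions unchanged. The result is a banded orthonormal basis. We estimate the two sums in (4.6).

The functions below the middle bands contribute $O(\nu^{1/4})$. Those above are functions of $\mathcal B_\eta$, and they contribute $O(\nu^{\gamma\eta})$ to the second sum by (4.3), (4.4), and (4.7). In the first sum and in $V$, all bands with $k>\nu^{1+\eta/2}$ are negligible because of the exponential weight.

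*The second sum.* A function of a middle band combines $\psi_{i,m}$ whose points $t_m$ lie in an interval of length at most $\ell(k)$. If $\bar D$ is at distance at least $k^{-0.69}$ from this interval, then (4.4) gives $b_n\le C_Lk^{-M}$, and the contribution is negligible by (4.7). Otherwise the contribution is at most $1-F(v_n)$.

Only $O(Wk^{-0.69})$ functions per band are that close to $0$ or $1$. For the others, the second case has probability at most $\mu(\ell(k)+2k^{-0.69})$. The sums of $k^{-0.69}$ and of $k^{-2/3-\eta}$ over $k\le\nu^{1+\eta}$ are $o(\nu^{1/3})$. By dominated convergence, the second sum is at most

$$\nu^{1/3}\Big(\mu\int_0^\infty\ell_0H\,dx+o(1)\Big). \tag{6.3}$$

*The first sum.* Consider a middle band with $k\le\nu^{1+\eta/2}$, and let $h\asymp k^{0.7}$ be its larger overlap. The unchanged functions and those of the two extreme blocks number $O(Wk^{-2/3})$, and they have $\sigma_n\le CW$. Every other function is $e_n=\sum_mf(m)\psi_{i,m}$ with

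$$f(m)=\sqrt{2/Q}\;w(m'/Q)\cos(\vartheta m'),\qquad m'=m+\tfrac12-m_0,\qquad\vartheta=\pi(l+\tfrac12)/Q,$$

where $m_0$ is the start of a block and $0\le l<Q$. Its cosine coefficients are $\hat e_n(j)=w_i(j+\frac12)\tilde f(\vartheta_j)$, where

$$\vartheta_j=\frac{\pi(j+\frac12-k)}W,\qquad\tilde f(t)=\sqrt{2/W}\sum_mf(m)\cos\big((m+\tfrac12)t\big).$$

Summation by parts gives

$$|\tilde f(t)|\le C(Q/W)^{1/2}\big(1+Q\operatorname{dist}(t,\pm\vartheta+2\pi\mathbb Z)\big)^{-M}. \tag{6.4}$$

Note that $Qh/W\ge ck^{1/30-\eta}$. There are $O(h)$ functions with $\vartheta$ within $2\pi h/W$ of $0$ or $\pi$, and (6.4) gives $\sigma_n\le Ch$ for them. All the exceptional functions listed so far satisfy, in each band,

$$\sum\sigma_n^2/k^2\le C(W^3k^{-2/3}+h^3)k^{-2}\le CWk^{-2/3-2\eta}.$$

They therefore contribute $O(\nu^{1/3-2\eta})$ to $V$ and to the first sum.

For the remaining functions, (6.4) shows that $\hat e_n(j)=O(k^{-M})$ unless $|\vartheta_j-\vartheta|\le k^\eta/Q$. In that range, $w_i(j+\frac12)=1$ and

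$$\cos\vartheta_j-\cos\vartheta=-(1+o(1))(\vartheta_j-\vartheta)\sin\vartheta.$$

The map $f\mapsto(\tilde f(\vartheta_j))_{k\le j<k+W}$ is orthogonal. It turns $\mathcal Tf(m)=\frac12(f(m+1)+f(m-1))$ into multiplication by $\cos\vartheta_j$. Taylor's formula gives

$$(\mathcal T-\cos\vartheta)f(m)=-\sqrt{2/Q}\,\big[Q^{-1}w'(m'/Q)\sin\vartheta\,\sin(\vartheta m')+O(Q^{-2})\big].$$

Since $Q\sin\vartheta\to\infty$, the squared norm of this vector is $(1+o(1))Q^{-2}\|w'\|^2\sin^2\vartheta$. Consequently,

$$\sigma_n^2\le(1+o(1))\Big(\frac W{\pi Q}\Big)^2\|w'\|^2\le(1+\epsilon+o(1))\,\ell(k)^{-2}.$$

By Taylor's formula for $F$, such a function contributes at most $(1+o(1))U(x')\sigma_n^2/\nu^2$ to the first sum, for some $x'=(1+o(1))x$, $x=k/\nu$. The ratio $U(x')/\ell_0(x)^2$ is dominated by $Cx^{-2/3}e^{-cx^\gamma}$. The first sum is therefore at most

$$\nu^{1/3}\Big((1+\epsilon)\int_0^\infty U\ell_0^{-2}dx+o(1)\Big). \tag{6.5}$$

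*Conclusion.* We have $U\ell_0^{-2}+\mu H\ell_0=3\cdot2^{-2/3}(\mu^2UH^2)^{1/3}$. Adding (6.3) and (6.5) gives

$$X\le(1+\epsilon+o(1))\,C_*\mu^{2/3}\nu^{1/3}.$$

The estimates above also give $V=O(\nu^{1/3+2\eta})$. Each point of $\bar D$ is close to $O(\nu^{(1+\eta)/3})$ functions of the middle bands. Together with (4.3) for the higher bands, this yields $\sum\min(1,b_n^{1/2}\theta^{-1/2})\le C_L\nu^{1/2}$. Lemma 3 with $\beta=1/2$ gives $E\mathcal G=\theta\,O(\nu^{0+})$. We conclude by (3.5) and let $\epsilon\to0$. □

*Remarks.*

- For $\alpha>1/3$ we have $\kappa<2/3$. No fixed basis is therefore optimal to second order for all large $N$.
- At $\alpha=1/3$, the least relative remainder has order $N^{-2/3}$ by section 5, but its constant is not determined here.
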